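\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\ADV}{\mathtt{ADV}_{\mathtt{MIA}}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\title{On the Stability Bound for Threshold Membership Inference:\\ A Proof by One Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership inference attacks (MIAs) on generative models often compare a scalar score with a threshold. \citet{sebag} bound the advantage of such attacks by $2QL_s\beta$, where $\beta$ measures uniform stability, $L_s$ links the score to the loss, and $Q$ bounds the density of the score. In this work, we give a one-paragraph proof of their theorem, with the same hypotheses and the same constant. Swapping the query into the training set turns a non-member score into a member score and moves it by at most $2L_s\beta$, so the distribution function moves by at most $2QL_s\beta$. This replaces the original margin argument and avoids a step of it that fails in general. We also show that the constant is optimal.
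\end{abstract}

\section{Introduction}

A trained model can reveal which records it was trained on. Membership inference attacks \citep{shokri,yeom} test for this leakage, in the simplest case by thresholding a score such as a discriminator logit or a denoising error.

Uniform stability \citep{bousquet} limits the influence of each record, and should therefore limit these attacks. In their comparison of private GANs and diffusion models, \citet[Theorem~1]{sebag} make this quantitative: the advantage of a threshold attack is at most $2QL_s\beta$. Their proof, the only earlier one we know of, tracks the disagreements between a full model and a leave-one-out model, confines them to a margin around the threshold, and estimates the mass of that margin. The attacker, however, queries the full model on members and non-members alike. This suggests a question: \emph{can the two scores that the attacker sees be compared directly?}

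In this work, we show that a single swap of data points does so. The proof consists of one equality in distribution, one triangle inequality, and the Lipschitz continuity of a distribution function. These ingredients are classical, and our contribution is to observe that they suffice for the whole theorem. The swap also explains the factor $2$: it pays for one deletion and one insertion.

\section{Background and Related Work}

\paragraph{Notations.}
We keep the symbols of \citet{sebag}. The training set is $D=(x_1,\dots,x_m)\sim\mathcal P^m$, and $x\sim\mathcal P$ is independent of $D$. Deleting the $i$-th entry gives $D^{\setminus i}$. A learning algorithm $f$ returns a model $f_D$. A model $g$ has loss $\ell(g,\cdot)$ and assigns a real score $s_g(z)$ to each input $z$. All maps are measurable, and probabilities are over both $D$ and $x$.

\subsection{Membership Inference Attacks}

A threshold adversary answers ``member'' when the score is at most some fixed $\tau\in\mathbb R$, that is, $\mathcal A(z)=\mathbb I\{s_{f_D}(z)\le\tau\}$.

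\begin{definition}[Membership advantage, \citet{yeom}]
\label{def:adv}
The advantage of $\mathcal A$ is $\ADV=\TPR-\FPR$, where
\begin{align}
\TPR&=\mathbb P[s_{f_D}(x_i)\le\tau],\\
\FPR&=\mathbb P[s_{f_D}(x)\le\tau].
\end{align}
\end{definition}

We fix an arbitrary index $i$. The choice is immaterial for a symmetric algorithm, and in general our bound passes to a uniformly random index by averaging.

\subsection{Algorithmic Stability}

\begin{definition}[Uniform stability, \citet{bousquet}]
\label{def:stab}
We call $f$ \emph{$\beta$-uniformly stable} for $\ell$ when every dataset $D$ of size $m$ and every index $i$ satisfy
\begin{equation}
\|\ell(f_D,\cdot)-\ell(f_{D^{\setminus i}},\cdot)\|_\infty\le\beta .
\end{equation}
\end{definition}

Two ideas in our proof come from \citet{bousquet}: exchanging a training point with a test point, and bounding a replacement by two deletions. \citet[proof of Theorem~1]{yeom} use the same exchange to bound membership advantage under differential privacy. Our last step is the usual way of comparing the L\'evy and Kolmogorov distances; see \citet{gibbs}.

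Related reasoning appears in predictive inference. \citet{barber} obtain coverage for stable algorithms by widening intervals according to the stability parameter, and \citet{cheng} combine score stability with a bounded density. Within membership inference, \citet{even} use stability for a different purpose, the consistent estimation of attack performance. Our proof of Theorem~\ref{thm:main} invokes no result from these works.

\section{Stability-Based Analysis of MIA Risk by a Single Swap}

We first recall the hypothesis relating scores to losses (Property~\ref{prop:link}). We then prove the advantage bound (Theorem~\ref{thm:main}), and finally show that it is attained (Lemma~\ref{lem:sharp}).

\subsection{From Losses to Attack Scores}

\begin{property}[Loss--score Lipschitz condition, \citet{sebag}]
\label{prop:link}
For all models $g,h$ and all inputs $z$,
\begin{equation}
|s_g(z)-s_h(z)|\le L_s\,\|\ell(g,\cdot)-\ell(h,\cdot)\|_\infty .
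\end{equation}
\end{property}

As in the original theorem, this is an assumption on the score. \citet{sebag} also consider a pointwise version, with the loss difference at $z$ on the right. That version implies the one above, so both are covered.

\subsection{The Bound on Membership Advantage}

\begin{theorem}[Advantage bound, stated by \citet{sebag}]
\label{thm:main}
Suppose that $f$ is $\beta$-uniformly stable for $\ell$, that Property~\ref{prop:link} holds, and that $s_{f_D}(x)$ has a density bounded by $Q$. Then every threshold adversary satisfies
\begin{equation}
|\ADV|\le 2QL_s\beta .
\end{equation}
\end{theorem}

\begin{proof}
Let $D'$ be $D$ with $x_i$ replaced by $x$, and put
\[
S=s_{f_D}(x),\qquad S'=s_{f_{D'}}(x).
\]
The data are i.i.d., so $(D',x)$ has the law of $(D,x_i)$, and hence $\TPR=\mathbb P[S'\le\tau]$. Deleting the $i$-th entry of either $D$ or $D'$ leaves $D^{\setminus i}$. By stability and Property~\ref{prop:link}, both $S$ and $S'$ therefore lie within $L_s\beta$ of $s_{f_{D^{\setminus i}}}(x)$, so $|S-S'|\le2L_s\beta$. With $F(t)=\mathbb P[S\le t]$, this gives
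\begin{equation}
F(\tau-2L_s\beta)\le\TPR\le F(\tau+2L_s\beta).
\end{equation}
The density bound makes $F$ $Q$-Lipschitz, so both ends are within $2QL_s\beta$ of $F(\tau)=\FPR$.
\end{proof}

The density hypothesis can be read in other ways without affecting the result. A bound conditional on $D$, or on $x$, implies ours by averaging. A bound on the density of the member score works equally well, after interchanging $S$ and $S'$ in the last step. Randomized training is discussed in Appendix~\ref{app:random}.

\subsection{Tightness of the Bound}

The deletion and the insertion can push the score in the same direction, and then the proof loses nothing.

\begin{lemma}[Optimality of the constant]
\label{lem:sharp}
For all $m\ge1$ and $Q,L_s,\beta>0$, there are a data distribution, a symmetric algorithm, a loss and a score satisfying the hypotheses of Theorem~\ref{thm:main}, and a threshold for which
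\begin{equation}
\ADV=\min\{1,\,2QL_s\beta\}.
\end{equation}
\end{lemma}

\begin{proof}
The construction is in Appendix~\ref{app:sharp}.
\end{proof}

\paragraph{Why the swap is simpler.}
The original proof reaches the density bound through a chain of estimates on differences of indicator functions. That chain is meant to establish
\begin{equation}
\label{eq:margin}
|\ADV|\le\mathbb P\big[\,|s_{f_D}(x)-\tau|\le L_s\beta\,\big].
\end{equation}
After the swap, $\TPR$ and $\FPR$ are values of the distribution functions of two uniformly close random variables. The disagreement event, the margin and the chain all become unnecessary. Moreover, the example of Lemma~\ref{lem:sharp} violates~\eqref{eq:margin}, so no proof of the theorem can pass through that inequality (Appendix~\ref{app:margin}).

\section{Conclusion}

We proved the membership advantage bound of \citet{sebag} at full strength by swapping the query into the training set, and showed that its constant cannot be lowered. The argument applies to any model and score meeting the three hypotheses. Verifying those hypotheses for particular GANs or diffusion models, and comparing the actual leakage of the two families, are separate questions on which we make no claim.

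\appendix
\onecolumn
\setcounter{secnumdepth}{2}

\noindent The proof of Theorem~\ref{thm:main} does not depend on these appendices.

\section{Proof of Lemma~\ref{lem:sharp}}
\label{app:sharp}

We let the model depend on the sample size, a device also used in the jackknife counterexample of \citet[Theorem~2]{barber}.

\begin{proof}
Let $\mathcal P$ be uniform on $[0,1]$ and set $\gamma=L_s\beta$. For a dataset $D$ with any number $|D|$ of entries, define
\begin{equation}
f_D(z)=\frac zQ+\gamma|D|-2\gamma\,\mathbb I\{z\in D\},
\qquad s_g(z)=g(z),\qquad \ell(g,z)=\frac{g(z)}{L_s}.
\end{equation}
The algorithm is symmetric and Property~\ref{prop:link} holds. Deleting an entry lowers $|D|$ by $1$ and lowers the indicator by $0$ or $1$. Thus $f_D(z)-f_{D^{\setminus i}}(z)=\pm\gamma$ for every $z$, and $f$ is $\beta$-uniformly stable.

Take $\tau=\gamma m$. Almost surely $x\notin D$, so $s_{f_D}(x)=\tau+x/Q$. This score has density $Q$ on $[\tau,\tau+1/Q]$, and $\FPR=0$. A member has score $s_{f_D}(x_i)=\tau+x_i/Q-2\gamma$, so $\TPR=\mathbb P[x_i\le2Q\gamma]=\min\{1,2Q\gamma\}$.
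\end{proof}

\section{Additional Discussion of the Margin Argument}
\label{app:margin}

Choose $Q\gamma=1/2$ in Appendix~\ref{app:sharp}. The left side of~\eqref{eq:margin} is then $1$, while the right side is $\mathbb P[x\le Q\gamma]=1/2$. The discrepancy arises because the derivation in \citet[Appendix~B]{sebag} evaluates the false positive rate on $f_{D^{\setminus i}}$ in place of $f_D$, and then treats the member $x_i$ as a fresh sample. Neither substitution preserves the law of the score in general. As Theorem~\ref{thm:main} shows, their final bound is nevertheless correct.

One could instead define a leave-one-out experiment that compares $s_{f_D}(x_i)$ with $s_{f_{D^{\setminus i}}}(x_i)$. These scores differ by at most $L_s\beta$. If either has a density bounded by $Q$, the last step of our proof bounds the advantage in that experiment by $QL_s\beta$.

\section{Additional Comments on Randomized Training}
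\label{app:random}

\paragraph{Stability for each seed.}
Suppose that training uses a seed $\omega$ independent of $(D,x)$, and that Definition~\ref{def:stab} holds for each value of $\omega$. Train on $D$, $D'$ and $D^{\setminus i}$ with the same seed. Since $(D',x,\omega)$ has the law of $(D,x_i,\omega)$, the proof of Theorem~\ref{thm:main} is unchanged, with probabilities now including $\omega$.

\paragraph{Stability in expectation.}
For differentially private SGD, \citet[Lemma~2]{sebag} work with the weaker condition that $\mathbb E_\omega|\ell(f_{D,\omega},z)-\ell(f_{D^{\setminus i},\omega},z)|\le\beta$ for all $D,i,z$. This is not the hypothesis of their Theorem~1, and it cannot replace that hypothesis. To see this, let the data and $\omega$ be uniform on $[0,1]$, fix $a\in(0,1)$, and put
\begin{equation}
f_{D,\omega}(z)=\omega\,\big(1-\mathbb I\{z\in D,\ \omega\le a\}\big),
\qquad s_g(z)=\ell(g,z)=g(z).
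\end{equation}
The weaker condition holds with $\beta=\int_0^a\omega\,d\omega=a^2/2$, and $Q=L_s=1$. The threshold $\tau=0$ has $\FPR=0$ and $\TPR=a$, so its advantage $a=\sqrt{2\beta}$ exceeds $2QL_s\beta=a^2$.

The swap still gives a bound of this square-root order. Under the weaker condition and the pointwise version of Property~\ref{prop:link}, the triangle inequality in our proof yields $\mathbb E|S-S'|\le2L_s\beta$. By \citet[Proposition~1.2]{ross}, if $S$ has a density bounded by $Q$, then $\sup_t|\mathbb P[S'\le t]-\mathbb P[S\le t]|\le\sqrt{2Q\,d_W}$, where $d_W$ is the supremum of $|\mathbb Eh(S')-\mathbb Eh(S)|$ over $1$-Lipschitz functions $h$. Since $d_W\le\mathbb E|S-S'|$, we obtain $|\ADV|\le2\sqrt{QL_s\beta}$.

\end{document}
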